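# Optimal convergence rates of averaging methods for normally $r$-generalized hybrid mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Normally $r$-generalized hybrid mappings need not be continuous. We attach a real number $c$, the index, to the inequality that defines them. For mappings with a fixed point, we determine for every $c$ the best order of the residual $\|z-Tz\|$ that can be guaranteed with $N$ evaluations of $T$ and convex combinations. The order is geometric if $c>-1$ and $c\ne1$, it is $1/N$ if $c=1$, and it is $1/\sqrt N$ if $c\le-1$. The upper bounds hold for every inequality of the given index, with constants depending only on its coefficients. The lower bounds hold for suitable inequalities, of large order $r$ when $c\le -1$. In particular, nonspreading and hybrid mappings have the same optimal order as nonexpansive mappings. The fast rates are attained by restarting mean-valued iterations, and a randomized version attains them in expectation for finitely many commuting mappings.*

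2020 Mathematics Subject Classification: 47H09, 47J26.
Keywords: mean-valued iteration, normally $r$-generalized hybrid mapping, nonspreading mapping, mean-demiclosed mapping, rate of convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C$ is a nonempty, closed, and convex subset of $H$. We write $F(T)$ for the fixed point set of $T\colon C\to C$, $d(x,F)$ for the distance from $x$ to a set $F$, and $P_F$ for the metric projection.

Baillon [4] proved that the means $\frac1n\sum_{l<n}T^lx$ converge weakly if $T$ is nonexpansive and $F(T)\neq\emptyset$. Atsushiba and Takahashi [3] built such means into an iteration for two commuting mappings. Much later work seeks to free these results from nonexpansiveness [2, 9, 10, 18]. Following Kondo and Takahashi [14], $T$ is called *normally $r$-generalized hybrid* if

$$\sum_{j=0}^r\Big(\alpha_j\|T^jx-Ty\|^2+\beta_j\|T^jx-y\|^2\Big)\le0\qquad(x,y\in C)\tag{1.1}$$

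for some real coefficients with $\sum_j\alpha_j>0$ and $\sum_j(\alpha_j+\beta_j)\ge0$. Such a mapping may be discontinuous. If it has a fixed point, it is nevertheless quasi-nonexpansive and mean-demiclosed (see Section 2).

Kondo [12, 13] combined these two properties with the projection methods of Nakajo and Takahashi [19] and Martinez-Yanes and Xu [17]. The following is a special case of his results.

**Theorem 1.1** ([12]; [13, Corollary 3.4]). *Suppose that $S,T\colon C\to C$ are quasi-nonexpansive and mean-demiclosed and that $F=F(S)\cap F(T)\neq\emptyset$. Starting from $x_1=x\in C$, put*

$$\begin{aligned}
y_n&=\frac13\Big(x_n+\frac1n\sum_{l<n}S^lx_n+\frac1n\sum_{l<n}T^lx_n\Big),\\
C_n&=\{h\in C:\|y_n-h\|\le\|x_n-h\|,\ \langle x-x_n,x_n-h\rangle\ge0\},\\
x_{n+1}&=P_{C_n}x.
\end{aligned}$$

*Then $x_n\to P_Fx$ strongly.*

Theorems of this kind show that convergence does not require continuity. They do not say how much speed is lost without it. For nonexpansive mappings, Sabach and Shtern [22] obtained the order $1/N$ for Halpern's iteration [8], and Lieder found the sharp constant.

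**Theorem 1.2** ([16]). *If $T$ is nonexpansive, $F(T)\ne\emptyset$, and $x_n=\frac1{n+1}x_0+\frac n{n+1}Tx_{n-1}$, then $\|x_N-Tx_N\|\le 2d(x_0,F(T))/(N+1)$.*

Park and Ryu [20] proved a matching lower bound, and Diakonikolas [7] treated certain mildly expansive Lipschitz mappings. For the class (1.1), and even for nonspreading mappings, we know of no published bound with a better exponent than the elementary $N^{-1/2}$, which holds for every quasi-nonexpansive mapping.

In this paper, we show that one number governs the attainable rate. Dividing (1.1) by $\sum_j\alpha_j$ and decreasing $\beta_0$ if necessary, we may assume that

$$\sum_j\alpha_j=1,\qquad\sum_j\beta_j=-1.\tag{1.2}$$

We then call

$$c=\sum_{j=0}^r j(\alpha_j+\beta_j)$$

the *index* of the inequality, and say that $T$ has index $c$. A mapping may have several indices. Nonexpansive, nonspreading, and hybrid mappings have index $1$.

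An *averaging method* starts from a point $x\in C$. Each evaluation of a mapping takes place at a convex combination of $x$ and the values already computed, and the output is again such a combination. The choices may be adaptive or random, and only evaluations are counted. The Mann, Ishikawa, and mean-valued iterations are averaging methods, and so is the iteration in Theorem 1.2.

**Theorem 1.3.** *Fix coefficients satisfying (1.2), with index $c$. There are constants $K>0$ and $\vartheta\in(0,1)$, depending only on the coefficients, with the following property. For each $N\ge1$, there is a deterministic averaging method that uses at most $N$ evaluations and, for every $T\colon C\to C$ satisfying (1.1) with $F(T)\ne\emptyset$ and every $x\in C$, returns a point $z$ such that*

$$\|z-Tz\|\le K\,d(x,F(T))\cdot\begin{cases}\vartheta^N&\text{if }c>-1\text{ and }c\ne1,\\ N^{-1}&\text{if }c=1,\\ N^{-1/2}&\text{if }c\le-1.\end{cases}$$

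*For each $c\in\mathbb R$, there are coefficients of index $c$ for which no averaging method improves this guarantee, apart from the values of $K$ and $\vartheta$.*

The proof rests on the following observation. When $c>-1$, the squared distances between points of an orbit, once smoothed in time, are almost nonincreasing under $T$. We use this to restart the orbit at suitably shifted means. To obtain the order $1/N$, we begin with a long orbit and halve the smoothing scale at each restart, whereas the usual mean-valued schemes take longer and longer means.

Section 2 contains preliminary facts. Section 3 proves the two fast rates, also for commuting families, and combines them with Theorem 1.1. Section 4 gives the lower bounds, and Section 5 describes what remains undetermined.

## 2. Preliminaries

If real numbers $\lambda_j$ sum to $1$ and $b=\sum_j\lambda_jh_j$, then

$$\sum_j\lambda_j\|h_j-h\|^2=\|b-h\|^2+\sum_j\lambda_j\|h_j-b\|^2\qquad(h\in H).\tag{2.1}$$

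If $U$ is uniformly distributed on $\{0,\dots,\ell-1\}$ and $f$ is a scalar or vector sequence, then

$$\mathbb E\big[f(k+1+U)-f(k+U)\big]=\frac{f(k+\ell)-f(k)}{\ell}.\tag{2.2}$$

We next compute the indices of the familiar classes.

An $(\alpha,\beta)$-*generalized hybrid* mapping [10] satisfies (1.1) and (1.2) with $r=1$, $\alpha_1=\alpha$, and $\beta_1=-\beta$. Its index is $\alpha-\beta$. The choice $(\alpha,\beta)=(1+\mu,\mu)$ has index $1$ and is equivalent to

$$\|Tx-Ty\|^2\le\|x-y\|^2+2\mu\langle x-Tx,y-Ty\rangle .\tag{2.3}$$

These are the $\lambda$-*hybrid* mappings of [2], with $\lambda=1-\mu$. The values $\mu=0,\frac12,1$ give the *nonexpansive*, *hybrid* [23], and *nonspreading* [11] mappings. The indicator function of $(\sqrt2,\infty)$ is a discontinuous nonspreading mapping on $\mathbb R$ [13, Example 2.3].

The inequality $\|T^2x-Ty\|\le\|T^2x-y\|$ of [13, Example 2.4] has index $0$.

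Suppose that $\sum_j\alpha_j=1$ and $s=\sum_j(\alpha_j+\beta_j)>0$. Replace $x$ by $T^kx$ in (1.1), and then subtract $s\|x-y\|^2$ from the left side. The resulting inequality satisfies (1.2) and has index $ks+\sum_jj(\alpha_j+\beta_j)$, which exceeds $1$ for large $k$. All such mappings therefore fall under the first case of Theorem 1.3.

A mapping with a fixed point is *quasi-nonexpansive* if $\|Ty-p\|\le\|y-p\|$ for all $y\in C$ and $p\in F(T)$. It is *mean-demiclosed* [12] if, for every bounded sequence $\{z_n\}$ in $C$, all weak cluster points of $Z_n=\frac1n\sum_{l<n}T^lz_n$ are fixed points. The next two lemmas are standard; see [14, 15] for the first.

**Lemma 2.1.** *If $T$ satisfies (1.1) and (1.2) and has a fixed point, then it is quasi-nonexpansive and mean-demiclosed.*

*Proof.* For the first assertion, take $x\in F(T)$ in (1.1). For the second, note that $g_y(h)=\|h-Ty\|^2-\|h-y\|^2$ is affine and continuous in $h$, and that (1.1) reads

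$$\sum_j\alpha_jg_y(T^jx)+\sum_j(\alpha_j+\beta_j)\|T^jx-y\|^2\le0.$$

Average this over $x=T^lz_n$, $l<n$. The orbits are uniformly bounded, so (1.2) gives $g_y(Z_n)\le O(1/n)$. Hence every weak cluster point $v\in C$ satisfies $g_y(v)\le0$ for all $y\in C$. Now take $y=v$. □

**Lemma 2.2.** *Let $T$ be quasi-nonexpansive and $x_{k+1}=\frac12(x_k+Tx_k)$. Then*

$$\min_{0\le k<N}\|x_k-Tx_k\|\le 2d(x_0,F(T))/\sqrt N.$$

*Proof.* By (2.1), $\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\frac14\|x_k-Tx_k\|^2$ for $p\in F(T)$. Sum over $k<N$. □

These lemmas give the upper bound in the third case of Theorem 1.3.

## 3. Restarted mean-valued method

In this section, $T_1,\dots,T_m\colon C\to C$ commute and $F=\bigcap_iF(T_i)\ne\emptyset$. Each $T_i$ satisfies (1.1) and (1.2) with its own coefficients and an index $c_i>-1$. After adding zero coefficients, we may assume a common order $r\ge1$. The letter $K$ and the symbol $O(\cdot)$ refer to constants that depend only on $m$ and the coefficients. Their values may change from line to line.

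For a multi-index $\mathbf k$, put $\mathbf T^{\mathbf k}=T_1^{k_1}\cdots T_m^{k_m}$ and $|\mathbf k|=\sum_i|k_i|$. Let $\mathbf e_i$ be the unit vectors and $\mathbf 1=(1,\dots,1)$. For $z\in H$ and $\ell>0$, define

$$\Gamma_\ell(z)=\sup\left\{\frac{\|T_i^ky-z\|-\|y-z\|}{k+\ell}:\ y\in C,\ k\ge0,\ 1\le i\le m\right\}.$$

This quantity is nonnegative and nonincreasing in $\ell$. It vanishes exactly at the common attractive points, in the sense of Takahashi and Takeuchi [24].

**Lemma 3.1.** (a) *We have $|\Gamma_\ell(z)-\Gamma_\ell(z')|\le2\|z-z'\|/\ell$ and $\Gamma_\ell(z)\le2d(z,F)/\ell$.*

(b) *If $z\in C$, then $\|\mathbf T^{\mathbf k}z-z\|\le(|\mathbf k|+m\ell)\Gamma_\ell(z)$.*

(c) *Let $b,b'\in H$ and $\tau\ge0$ satisfy $\|T_iy-b\|^2\le\|y-b'\|^2+\tau$ for all $y\in C$. Then, for all $z\in H$, $y\in C$, and $k\ge0$,*

$$\frac{\|T_i^ky-z\|-\|y-z\|}{k+\ell}\le\|b-b'\|+\sqrt{\tau/\ell}+\frac{2\|z-b\|}{\ell}.$$

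*Proof.* Part (a) follows from the triangle inequality, since $\Gamma_\ell=0$ on $F$. For (b), apply the definition once for each of the $m$ mappings.

For (c), put $\sigma=\|b-b'\|$ and $\rho_k=(\|y-b\|^2+k\tau)^{1/2}$. Then $\|T_i^ky-b\|\le k\sigma+\rho_k$ by induction, because

$$\|T_i^{k+1}y-b\|^2\le\big((k+1)\sigma+\rho_k\big)^2+\tau\le\big((k+1)\sigma+\rho_{k+1}\big)^2.$$

Moreover, $\rho_k-\|y-b\|\le\sqrt{k\tau}\le(k+\ell)\sqrt{\tau/\ell}$. Replacing $b$ by $z$ changes the difference of the two distances by at most $2\|z-b\|$. □

We now define one restart. Fix integers $q\ge1$ and $\ell\ge q^{12}$, and put

$$n=q\ell,\qquad M=q^4\ell.$$

Let $\mathbf U$ be the sum of two independent random vectors, each uniform on $\{0,\dots,\ell-1\}^m$. Let $\mathbf V$ be independent of $\mathbf U$ and uniform on $\{0,\dots,n-1\}^m$. Given $z\in C$, write $x_{\mathbf k}=\mathbf T^{\mathbf k}z$ and introduce the shifted means and variances

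$$a_{\mathbf k}=\mathbb E\,x_{\mathbf k+\mathbf U+\mathbf V},\qquad W_{\mathbf k}=\mathbb E\|x_{\mathbf k+\mathbf U+\mathbf V}-a_{\mathbf k}\|^2 .$$

For $t\in\{0,\dots,M-1\}$, put

$$v_i(t)=a_{t\mathbf 1+\mathbf e_i}-a_{t\mathbf 1},\qquad w_i(t)=W_{t\mathbf 1+\mathbf e_i}-W_{t\mathbf 1},\qquad\Phi_i(t)=\|v_i(t)\|+\sqrt{q|w_i(t)|/\ell}.$$

The new point $R_{q,\ell}z$ is defined as follows.

- If $m=1$, take the least $t$ that minimizes $\Phi_1(t)$, and put $R_{q,\ell}z=a_t$. This rule is deterministic.
- If $m\ge2$, draw $t$ uniformly. Independently, draw $q^4$ independent copies $(\mathbf U_\nu,\mathbf V_\nu)$ of $(\mathbf U,\mathbf V)$, and put
$$R_{q,\ell}z=\frac1{q^4}\sum_{\nu=1}^{q^4}\mathbf T^{\mathbf U_\nu+\mathbf V_\nu}x_{t\mathbf 1}.$$

The first rule needs at most $M+n+2\ell$ evaluations, and the second at most $mM+mq^4(n+2\ell)$. In either case,

$$R_{q,\ell}\text{ uses at most }4mq^5\ell\text{ evaluations.}\tag{3.1}$$

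Shifting a mean until the distances within the orbit have stabilized is a classical device; see Bruck [6]. Replacing a mean by a sample is Maurey's argument [21]. Restarts at averages are used in [1] for primal-dual methods under a sharpness condition.

**Lemma 3.2.** *Let $\kappa=1$ if some $c_i$ equals $1$, and $\kappa=0$ otherwise. There is a constant $K_0$, depending only on $m$ and the coefficients, such that*

$$\mathbb E\,\Gamma_{\ell/2}(R_{q,\ell}z)\le\Big(\kappa+\frac{K_0}{\sqrt q}\Big)\Gamma_\ell(z)$$

*for all $z\in C$ and all integers $q\ge1$ and $\ell\ge q^{12}$.*

*Proof.* Put $\eta=\Gamma_\ell(z)$ and $\omega=q^8\eta^2$. Since $\ell\ge q^{12}$,

$$\eta^2\le\omega\le\ell\eta^2/q^4,\qquad M\omega\le\ell^2\eta^2.\tag{3.2}$$

Let $\mathbf U',\mathbf V'$ be independent copies of $\mathbf U,\mathbf V$, and define

$$D(\mathbf k,\mathbf l)=\mathbb E\|x_{\mathbf k+\mathbf U}-x_{\mathbf l+\mathbf U'}\|^2.$$

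Then

$$W_{\mathbf k}=\tfrac12\mathbb E\,D(\mathbf k+\mathbf V,\mathbf k+\mathbf V').\tag{3.3}$$

Below, $\mathbf k$ and $\mathbf l$ lie in $\{0,\dots,M+n\}^m$. Every orbit point that occurs has a multi-index with entries at most $(r+4)M$. By Lemma 3.1(b), it lies within $KM\eta$ of $z$.

*Step 1: smoothed distances almost decrease.* Fix $i$, let $\alpha_j,\beta_j$ be the coefficients of $T_i$, and write

$$\begin{aligned}
\Delta&=D(\mathbf k+\mathbf e_i,\mathbf l)-D(\mathbf k,\mathbf l),\\
\Delta'&=D(\mathbf k,\mathbf l+\mathbf e_i)-D(\mathbf k,\mathbf l),\\
\delta_i(\mathbf k,\mathbf l)&=D(\mathbf k+\mathbf e_i,\mathbf l+\mathbf e_i)-D(\mathbf k,\mathbf l).
\end{aligned}$$

Each of $U_i$ and $U_i'$ is a sum of two independent uniform variables. We may therefore apply (2.2) twice to any second difference of $D$ in the variables $k_i,l_i$, whether pure or mixed. Each such difference is $O(M^2\eta^2/\ell^2)=O(\omega)$. Consequently,

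$$D(\mathbf k+j\mathbf e_i,\mathbf l+j'\mathbf e_i)=D(\mathbf k,\mathbf l)+j\Delta+j'\Delta'+O(\omega)\qquad(0\le j,j'\le r).\tag{3.4}$$

By commutativity, $T_i^jx_{\mathbf k}=x_{\mathbf k+j\mathbf e_i}$. Insert $x=x_{\mathbf k+\mathbf U}$ and $y=x_{\mathbf l+\mathbf U'}$ in (1.1), take expectations, and use (3.4) and (1.2). Doing the same with $x$ and $y$ interchanged, we obtain

$$c_i\Delta+\Delta'\le K\omega,\qquad\Delta+c_i\Delta'\le K\omega.\tag{3.5}$$

Add these inequalities and divide by $1+c_i>0$. Since $\delta_i=\Delta+\Delta'+O(\omega)$, it follows that

$$\delta_i(\mathbf k,\mathbf l)\le K\omega.\tag{3.6}$$

*Step 2: two consequences.* Let $\mathbf h$ be the coordinatewise minimum of $\mathbf k$ and $\mathbf l$. Repeated use of (3.6) gives

$$D(\mathbf k,\mathbf l)\le D(\mathbf k-\mathbf h,\mathbf l-\mathbf h)+KM\omega.$$

By Lemma 3.1(b) and the triangle inequality through $z$, the first term on the right is at most $\eta^2(|\mathbf k-\mathbf l|+6m\ell)^2$. Hence, by (3.2),

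$$D(\mathbf k,\mathbf l)^{1/2}\le\eta\,(|\mathbf k-\mathbf l|+K\ell).\tag{3.7}$$

Next, let $\mathbf k,\mathbf l\in\{0,\dots,n-1\}^m$. Write $D_t=D(\mathbf k+t\mathbf 1,\mathbf l+t\mathbf 1)$ and $d_t=\delta_i(\mathbf k+t\mathbf 1,\mathbf l+t\mathbf 1)$. Pass from $t\mathbf 1$ to $(t+1)\mathbf 1$ in $m$ unit steps, beginning with $\mathbf e_i$. By (3.6),

$$D_{t+1}\le D_t+d_t+K\omega\qquad\text{and}\qquad|d_t|\le-d_t+K\omega.$$

Thus $|d_t|\le D_t-D_{t+1}+K\omega$. Since $D_0\le Kn^2\eta^2$ by (3.7), summation gives

$$\frac1M\sum_{t<M}|\delta_i(\mathbf k+t\mathbf 1,\mathbf l+t\mathbf 1)|\le\frac{K\ell\eta^2}{q^2}.\tag{3.8}$$

From (3.3), (3.7), and (3.8), we conclude that

$$W_{t\mathbf 1}\le Kn^2\eta^2,\qquad\frac1M\sum_{t<M}|w_i(t)|\le\frac{K\ell\eta^2}{q^2}.\tag{3.9}$$

*Step 3: the increments of the means.* Let $\mathbf V^0$ be $\mathbf V$ with its $i$th entry replaced by $0$, and put $\mathbf l=t\mathbf 1+\mathbf V^0$. Applying (2.2) to $V_i$ gives

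$$v_i(t)=\frac1n\mathbb E\big(x_{\mathbf l+n\mathbf e_i+\mathbf U}-x_{\mathbf l+\mathbf U'}\big).$$

By Jensen's inequality and (3.7),

$$\|v_i(t)\|\le\frac1n\big(\mathbb E\,D(\mathbf l+n\mathbf e_i,\mathbf l)\big)^{1/2}\le\Big(1+\frac Kq\Big)\eta.\tag{3.10}$$

More is true if $c_i\ne1$. The inequalities (3.5) can be written as

$$(c_i-1)\Delta\le K\omega-(\Delta+\Delta'),\qquad(1-c_i)\Delta\le K\omega-c_i(\Delta+\Delta').$$

In one of them, the coefficient of $\Delta$ on the left is positive. Hence $\Delta\le K(|\delta_i|+\omega)$ at every pair of multi-indices in our range. Summing in the first variable yields

$$D(\mathbf l+n\mathbf e_i,\mathbf l)\le D(\mathbf l,\mathbf l)+K\sum_{j<n}\big(|\delta_i(\mathbf l+j\mathbf e_i,\mathbf l)|+\omega\big).$$

By (3.2), (3.7), and (3.8), the average of the right side over $t$ is at most $K\ell^2\eta^2$. The first inequality in (3.10) now gives

$$\frac1M\sum_{t<M}\|v_i(t)\|\le\frac{K\eta}q\qquad\text{if }c_i\ne1.\tag{3.11}$$

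Let $\kappa_i=1$ if $c_i=1$ and $\kappa_i=0$ otherwise, and put $\Psi_i(t)=\max\{\Phi_i(t)-\kappa_i\eta,0\}$. By (3.9)–(3.11) and Jensen's inequality,

$$\frac1M\sum_{t<M}\Psi_i(t)\le\frac{K\eta}{\sqrt q}.\tag{3.12}$$

*Step 4: the mean is almost an attractive point.* Fix $t$ and $i$, and write $A_j=a_{t\mathbf 1+j\mathbf e_i}$ for $0\le j\le r$. As in Step 1, the second differences of $j\mapsto A_j$ are $O(M\eta/\ell^2)=O(\eta/q)$. Together with (3.3) and (3.4), this gives

$$A_j=A_0+jv_i(t)+O(\eta/q),\qquad W_{t\mathbf 1+j\mathbf e_i}=W_{t\mathbf 1}+jw_i(t)+O(\omega).\tag{3.13}$$

In particular, $\|A_j-A_0\|\le K\eta$ by (3.10).

Let $y\in C$ be arbitrary. Insert $x=x_{t\mathbf 1+\mathbf U+\mathbf V}$ in (1.1) and take expectations. By (2.1) and (3.13),

$$\sum_j\big(\alpha_j\|A_j-T_iy\|^2+\beta_j\|A_j-y\|^2\big)\le-\sum_j(\alpha_j+\beta_j)W_{t\mathbf 1+j\mathbf e_i}\le K(|w_i(t)|+\omega).$$

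Put $b=\sum_j\alpha_jA_j$ and $b'=-\sum_j\beta_jA_j$. Both points lie within $K\eta$ of $A_0$, and

$$\|b-b'\|\le|c_i|\,\|v_i(t)\|+K\eta/q.$$

Apply (2.1) with the weights $\alpha_j$ and with the weights $-\beta_j$. Since $\eta^2\le\omega$, we obtain

$$\|T_iy-b\|^2\le\|y-b'\|^2+K(|w_i(t)|+\omega)\qquad(y\in C).$$

Now use Lemma 3.1(c) for each $i$, at the point $A_0=a_{t\mathbf 1}$ and with $\ell/2$ in place of $\ell$. In view of (3.2),

$$\Gamma_{\ell/2}(a_{t\mathbf 1})\le\max_i\Big(|c_i|+\frac K{\sqrt q}\Big)\Phi_i(t)+\frac{K\eta}q .$$

Because $|c_i|\kappa_i=\kappa_i\le\kappa$, it follows that

$$\Gamma_{\ell/2}(a_{t\mathbf 1})\le\Big(\kappa+\frac K{\sqrt q}\Big)\eta+K\sum_i\Psi_i(t).\tag{3.14}$$

*Step 5: conclusion.* If $m=1$, the chosen $t$ also minimizes $\Psi_1$, so (3.12) and (3.14) prove the lemma.

If $m\ge2$, the same two inequalities give the required bound for $\mathbb E\,\Gamma_{\ell/2}(a_{t\mathbf 1})$. Conditionally on $t$, independence and (3.9) give

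$$\mathbb E\|R_{q,\ell}z-a_{t\mathbf 1}\|^2=W_{t\mathbf 1}/q^4\le K\ell^2\eta^2/q^2.$$

By Lemma 3.1(a), replacing $a_{t\mathbf 1}$ by $R_{q,\ell}z$ increases the expectation by at most $K\eta/q$. □

To obtain the order $1/N$, we choose the parameters so that the losses $K_0/\sqrt q$ have a bounded sum while the total cost remains proportional to the first value of $\ell$.

**Theorem 3.3.** *Let $T_1,\dots,T_m\colon C\to C$ be commuting mappings with indices $c_i>-1$ and $F\ne\emptyset$. Let $x\in C$ and $N\ge1$. Let $J$ be the largest positive integer with $13m2^J\le N$, or $J=0$ if there is none. Define*

$$\begin{aligned}
z_J&=x,\\
q_j&=\big\lfloor2^{\min\{j,\,J-j\}/12}\big\rfloor,\\
z_{j-1}&=R_{q_j,2^j}\,z_j\qquad(j=J,J-1,\dots,1).
\end{aligned}$$

*This method uses at most $N$ evaluations, and*

$$\mathbb E\max_{1\le i\le m}\ \sup_{k\ge1}\frac{\|T_i^kz_0-z_0\|}{k}\le\frac{K\,d(x,F)}N.$$

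*The method uses neither the coefficients nor $d(x,F)$. It is deterministic when $m=1$.*

*Proof.* We have $1\le q_j^{12}\le2^j$, so every restart is admissible. By (3.1), the number of evaluations is at most

$$4m\sum_{j=1}^J2^{5(J-j)/12}\,2^j\le\frac{4m2^J}{1-2^{-7/12}}\le13m2^J .$$

No evaluation is made if $J=0$. Furthermore,

$$\sum_{j=1}^Jq_j^{-1/2}\le2\sqrt2\sum_{u\ge0}2^{-u/24},$$

and the right side is an absolute constant. Apply Lemma 3.2 at each restart, conditionally on the preceding ones. With Lemma 3.1(a), this gives

$$\mathbb E\,\Gamma_1(z_0)\le\Gamma_{2^J}(x)\prod_{j=1}^J\Big(1+\frac{K_0}{\sqrt{q_j}}\Big)\le K2^{-J}d(x,F).$$

Finally, $N<26m2^J$, and $\|T_i^kz_0-z_0\|\le(k+1)\Gamma_1(z_0)$ by the definition of $\Gamma_1$. □

When no index equals $1$, restarts of one fixed length suffice.

**Theorem 3.4.** *Let $T_1,\dots,T_m\colon C\to C$ be commuting mappings with indices $c_i\in(-1,\infty)\setminus\{1\}$ and $F\ne\emptyset$. Put $q=\lfloor4K_0^2\rfloor+1$ and $\ell=q^{12}$, and define*

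$$z_0=x\in C,\qquad z_{j+1}=R_{q,\ell}\,z_j .$$

*Then, almost surely, $\{z_j\}$ converges strongly to a point $\widehat z\in F$, and*

$$\mathbb E\|z_j-\widehat z\|\le K2^{-j}d(x,F).$$

*The sequence is deterministic when $m=1$.*

*Proof.* Since $\Gamma_\ell\le\Gamma_{\ell/2}$, Lemma 3.2 gives $\mathbb E\,\Gamma_\ell(z_j)\le2^{-j}\Gamma_\ell(x)$. As $q$ and $\ell$ are fixed, Lemma 3.1(b) gives $\|z_{j+1}-z_j\|\le K\Gamma_\ell(z_j)$. Therefore

$$\mathbb E\sum_{k\ge j}\big(\|z_{k+1}-z_k\|+\Gamma_\ell(z_k)\big)\le K2^{-j}d(x,F).$$

Thus $z_j$ converges almost surely to some $\widehat z\in C$, with the stated estimate, and $\Gamma_\ell(z_j)\to0$. By Lemma 3.1(a), $\Gamma_\ell(\widehat z)=0$. By Lemma 3.1(b), $\widehat z\in F$. □

Each restart in Theorem 3.4 has bounded cost, and $\|z_j-T_iz_j\|\le2\|z_j-\widehat z\|$. Hence Theorems 3.3 and 3.4 with $m=1$ prove the remaining upper bounds in Theorem 1.3.

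Theorem 3.4 gives strong convergence without any projection. At index $1$, ordinary Cesàro means may fail to converge strongly, even for firmly nonexpansive mappings [5]. However, Theorem 3.3 can be appended to a projection method.

**Corollary 3.5.** *Let $S,T\colon C\to C$ be commuting mappings with indices greater than $-1$ and $F=F(S)\cap F(T)\ne\emptyset$. The case $S=T$ is allowed. Let $u_N$ be the last iterate of Theorem 1.1 available after $N$ evaluations. Let $z^N$ be the output of Theorem 3.3 started at $u_N$ with $N$ further evaluations. Then $z^N\to P_Fx$ strongly, and*

$$\mathbb E\max\{\|z^N-Sz^N\|,\ \|z^N-Tz^N\|\}=o(1/N).$$

*Proof.* By Lemma 2.1 and Theorem 1.1, $u_N\to P_Fx$. The intersection of $C$ with any closed ball centered at $P_Fx$ is convex and invariant under $S$ and $T$. Hence $\|z^N-P_Fx\|\le\|u_N-P_Fx\|\to0$. By Theorem 3.3, the expected residual is at most $K\|u_N-P_Fx\|/N$. □

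## 4. Lower bounds

The assumption $c>-1$ was used when we added the two inequalities in (3.5). We now show that the order $1/N$ can fail at every index $c\le-1$.

The mapping below preserves norms. Its first coordinate decays slowly, and the norm lost there passes to a component that changes sign at each step. We choose the coefficients in (1.1) so that they almost annihilate this oscillating component.

**Theorem 4.1.** *For every $c\le-1$, there exist an order $r$, a closed convex subset $C$ of a separable Hilbert space, and a normally $r$-generalized hybrid mapping $T\colon C\to C$ of index $c$ with $F(T)=\{0\}$, such that the following holds. For every $N\ge1$, there is $x\in C$ with $\|x\|=1$ such that every output $z$ of an averaging method started at $x$ and using at most $N$ evaluations satisfies*

$$\|z-Tz\|\ge\frac1{11\sqrt N}.$$

*Proof.* In this proof, $K$ depends only on $c$ and on a fixed function $\chi$ chosen below.

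*Step 1: the mapping.* Let $L=L^2(0,\frac12)$, with variable $\lambda$, and let $L_+$ be its cone of nonnegative functions. For $t\ge0$, let $Q^t$ be multiplication by $e^{-t\lambda}$. For $a\in L_+$, put

$$\theta(a)=\Big(\int\lambda a^2\,d\lambda\Big)^{1/2},\qquad\widetilde a=Qa+\tfrac14\theta(a)\sqrt\lambda .$$

On $(0,\frac12)$, we have $\lambda\le1-e^{-2\lambda}\le2\lambda$. Hence

$$\theta(a)^2\le\|a\|^2-\|Qa\|^2\le2\theta(a)^2.\tag{4.1}$$

Also, $0\le\langle Qa,\sqrt\lambda\rangle\le\theta(a)$ and $\|\sqrt\lambda\|\le1$. It follows that

$$\tfrac14\theta(a)^2\le\|a\|^2-\|\widetilde a\|^2\le2\theta(a)^2,\qquad\theta(\widetilde a)\le2\theta(a).$$

Define $\sigma_a(t)\ge0$ by

$$\sigma_a(t)^2=\|a\|^2-\|Q^t\widetilde a\|^2=\|a\|^2-\|\widetilde a\|^2+\int(1-e^{-2t\lambda})\,\widetilde a^{\,2}\,d\lambda.\tag{4.2}$$

Then

$$\tfrac12\theta(a)\le\sigma_a(t)\le3\theta(a)\sqrt{t+1}.\tag{4.3}$$

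Fix a smooth nonnegative function $\chi$, supported in $[0,1]$, with $\|\chi\|_{L^2(\mathbb R)}=1$. Put $\xi(t)=\chi(\,\cdot-\log(t+1))$.

Let $H=L\oplus\mathbb R\oplus L^2(\mathbb R)$, with coordinate projections $\pi_1,\pi_2,\pi_3$. Let $G$ be the set of all points

$$g(a,k,\rho,\varepsilon)=\big(Q^k\widetilde a,\ \rho,\ \varepsilon\sigma_a(k)\xi(k)\big),$$

where $a\in L_+$, $k\in\{0,1,\dots\}$, $\rho\in\mathbb R$, and $\varepsilon=\pm1$. Such a point has squared norm $\|a\|^2+\rho^2$. Let $C$ be the closed convex hull of $G$, so that $\pi_1C\subset L_+$.

On $G$, define

$$Tg(a,k,\rho,\varepsilon)=g(a,k+1,-\rho,-\varepsilon).$$

This does not depend on the representation of the point. Indeed, if the third coordinate vanishes, then $a=0$ and the rule is $(0,\rho,0)\mapsto(0,-\rho,0)$. Otherwise, the third coordinate determines $k$, $\varepsilon$, and $\sigma_a(k)$. The first coordinate $b$ then determines

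$$\sigma_a(k+1)^2=\sigma_a(k)^2+\|b\|^2-\|Qb\|^2.\tag{4.4}$$

For $y=(a,\rho,w)\in C\setminus G$, define

$$Ty=g\big(a,0,\sqrt{\rho^2+\|w\|^2},\varepsilon\big),$$

where $\varepsilon=1$ if $\langle w,\xi(0)\rangle\le0$ and $\varepsilon=-1$ otherwise.

Thus $T(C)\subset G$, and for all $y\in C$,

$$\|Ty\|=\|y\|,\qquad\pi_1Ty\ge Q\pi_1y,\qquad\|y-Ty\|\ge\tfrac12\theta(\pi_1y).\tag{4.5}$$

The first two properties are immediate. For the third, we have $\langle\pi_3y,\pi_3Ty\rangle\le0$ in both cases, so $\|y-Ty\|\ge\|\pi_3Ty\|$. Now use (4.4) and (4.1) if $y\in G$, and (4.3) otherwise.

A fixed point must belong to $G$. By (4.5) it has $a=0$, and then $\rho=0$. Hence $F(T)=\{0\}$.

*Step 2: the coefficients.* Put

$$A(\zeta)=\Big(\frac{1+\zeta}2\Big)^6,\qquad B(\zeta)=\zeta+(1+c)(1-\zeta)-(1-\zeta)^2 .$$

For an integer $s\ge7$ to be chosen, let $r=s+8$ and

$$\sum_j\alpha_j\zeta^j=\zeta^sA(\zeta),\qquad\sum_j\beta_j\zeta^j=-\zeta^sA(\zeta)B(\zeta).$$

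Since $A(1)=B(1)=1$ and $B'(1)=-c$, condition (1.2) holds and the index is $c$. As $T$ preserves norms, (1.1) is equivalent to

$$\Sigma:=\sum_j\big(\alpha_j\langle T^jx,Ty\rangle+\beta_j\langle T^jx,y\rangle\big)\ge0 .$$

Fix $x,y\in C$. We can write $T^sx=g(a,k,\rho,\varepsilon)$ with $k\ge s-1\ge6$. Split $\Sigma=\Sigma_1+\Sigma_2+\Sigma_3$ according to the three coordinates. Because $A(-1)=0$, we have $\Sigma_2=0$. If $a=0$, the other two terms also vanish, so assume $a\ne0$.

Put

$$I_k(y)=\int\lambda^{5/2}e^{-k\lambda}\,(\pi_1y)(\lambda)\,d\lambda.$$

Since $c\le-1$,

$$e^{-\lambda}-B(e^{-\lambda})\ge(1-e^{-\lambda})^2\ge\lambda^2/4.$$

Moreover, $A(e^{-\lambda})\ge2^{-6}$ and $\widetilde a\ge\frac14\theta(a)\sqrt\lambda$. By (4.5),

$$\Sigma_1\ge\big\langle(Q-B(Q))A(Q)Q^k\widetilde a,\ \pi_1y\big\rangle\ge2^{-10}\theta(a)I_k(y).\tag{4.6}$$

*Step 3: the third coordinate.* For $u\ge0$ and $j\ge1$, we have $u^je^{-u}\le j!\,(1-e^{-u})$. Differentiating (4.2) therefore gives

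$$|(\sigma_a^2)^{(j)}(t)|\le j!\,t^{-j}\sigma_a(t)^2\qquad(t>0).$$

By the chain rule, $|\sigma_a^{(j)}(t)|\le Kt^{-j}\sigma_a(t)$ and $\|\xi^{(j)}(t)\|\le Kt^{-j}$ for $j\le6$. Let $f_k$ be the sixth forward difference of $t\mapsto\sigma_a(t)\xi(t)$ at $t=k$. The Leibniz rule and (4.3) give

$$\|f_k\|\le K\theta(a)k^{-11/2}.\tag{4.7}$$

The third coordinate of $\sum_j\alpha_jT^jx$ is $2^{-6}\varepsilon f_k$. That of $\sum_j\beta_jT^jx$ is a linear combination of $f_k,f_{k+1},f_{k+2}$ with coefficients bounded by $K$. Since $k\ge6$, these three functions are supported in $J_k=[\log k,\log k+2]$.

We claim that

$$\|\pi_3y\|_{L^2(J_k)}\le Kk^{9/2}I_k(y)\qquad(y\in C).\tag{4.8}$$

The left side is convex and continuous in $y$, and the right side is linear and continuous. It is thus enough to consider $y=g(b,l,\rho',\varepsilon')$. The left side then vanishes unless $l+1\le8k$. In that case, it is at most $K\theta(b)\sqrt k$ by (4.3), while

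$$I_k(y)\ge\tfrac14\theta(b)\int_0^{1/k}\lambda^3e^{-9k\lambda}\,d\lambda\ge\frac{\theta(b)}{Kk^4}.$$

This proves (4.8).

We also have $\|\pi_3Ty\|_{L^2(J_k)}\le Kk^{9/2}I_k(y)$. If $y\in G$, this follows from (4.8), because $I_k(Ty)\le I_k(y)$. If $y\notin G$, then $\pi_3Ty$ is supported in $[0,1]$, which does not meet $J_k$.

Together with (4.7), these bounds give

$$|\Sigma_3|\le Kk^{-1}\theta(a)I_k(y),$$

where $K$ does not depend on $s$. Choose $s\ge7$ with $s-1\ge2^{10}K$. Then (4.6) gives $\Sigma\ge0$, and so $T$ satisfies (1.1).

*Step 4: the lower bound.* Let $a$ equal $\sqrt{2N}$ on $(0,\frac1{2N})$ and $0$ elsewhere, and let $x=g(a,0,0,1)$. Then

$$\|x\|=1,\qquad\theta(a)=\frac1{2\sqrt N},\qquad\pi_1x\ge Qa.$$

The sets $\{y\in C:\pi_1y\ge Q^ja\}$ are convex and increase with $j$. By (4.5), $T$ maps each of them into the next. After $N$ evaluations, the output therefore satisfies $\pi_1z\ge Q^{N+1}a\ge e^{-1}a$. By (4.5) again,

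$$\|z-Tz\|\ge\frac{\theta(a)}{2e}=\frac1{4e\sqrt N}\ge\frac1{11\sqrt N}.\qquad\square$$

By Lemma 2.1, this mapping is quasi-nonexpansive and mean-demiclosed. Those two properties suffice for Theorem 1.1, but they do not allow averaging methods to improve on the order in Lemma 2.2.

The remaining lower bounds are elementary. Examples 4.2 and 4.3 complete the proof of Theorem 1.3.

**Example 4.2** (after Park and Ryu [20]). Let $n=N+1$. On $\mathbb R^n$, put

$$Vy=(1-y_n,y_1,\dots,y_{n-1}),\qquad T=\tfrac12(I+V).$$

The mapping $T$ is firmly nonexpansive, so it satisfies (2.3) for every $\mu\in[0,1]$. Its only fixed point is $(\frac12,\dots,\frac12)$.

An averaging method started at $0$ gains at most one nonzero coordinate per evaluation, so its output $z$ has last coordinate $0$. The coordinates of $Vz-z$ then sum to $1$. Hence

$$\|z-Tz\|\ge\frac1{2\sqrt n}=\frac{d(0,F(T))}{N+1}.$$

The order $1/N$ is thus optimal for each of the nonexpansive, hybrid, and nonspreading classes.

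**Example 4.3.** Let $Ty=y/2$ on $\mathbb R$, and let $c\in\mathbb R$. Put

$$\sum_j\alpha_j\zeta^j=\tfrac13(2\zeta-1)(4\zeta-1),\qquad\sum_j\beta_j\zeta^j=-(1+c-c\zeta)\sum_j\alpha_j\zeta^j.$$

Then (1.2) holds, the index is $c$, and the left side of (1.1) equals $-\frac34y^2$. An averaging method started at $1$ returns a point $z\ge2^{-N}$, so $|z-Tz|\ge2^{-N-1}$.

The last example shows that commutativity cannot be omitted from Theorem 3.3, although Theorem 1.1 does not need it.

**Example 4.4.** On $\mathbb R^n$ with $n=N+1$, put

$$Sy=(y_n,y_1,\dots,y_{n-1}),\qquad Ty=(1,y_2,\dots,y_n).$$

Both mappings are nonexpansive, and $F=\{(1,\dots,1)\}$. As in Example 4.2, an averaging method started at $0$ returns a point $z$ with last coordinate $0$. Then $\|Sz-Tz\|\ge1$. One of the two residuals is therefore at least $\frac12=d(0,F)/(2\sqrt{N+1})$.

## 5. Concluding Remarks

The index divides the inequalities (1.1) into three groups, with optimal worst-case orders $\vartheta^N$, $1/N$, and $1/\sqrt N$ for averaging methods. At index $1$, dropping continuity does not change the optimal order.

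The results have the following limits. The constants in Section 3 are large, and we have not tried to optimize them. For several mappings our method is randomized, and we do not know whether a deterministic method attains the order $1/N$ for commuting discontinuous mappings. The lower bound in Theorem 4.1 concerns averaging methods, so it does not cover methods that project or extrapolate. It also requires a large order $r$. The optimal rate for an individual inequality of index $c\le-1$, in particular for $r\le2$, is not determined here.

## References

[1] D. Applegate, O. Hinder, H. Lu, M. Lubin: Faster first-order primal-dual methods for linear programming using restarts and sharpness, Math. Program. **201** (2023), 133–184.

[2] K. Aoyama, S. Iemoto, F. Kohsaka, W. Takahashi: Fixed point and ergodic theorems for λ-hybrid mappings in Hilbert spaces, J. Nonlinear Convex Anal. **11**(2) (2010), 335–343.

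[3] S. Atsushiba, W. Takahashi: Approximating common fixed points of two nonexpansive mappings in Banach spaces, Bull. Austral. Math. Soc. **57**(1) (1998), 117–127.

[4] J. B. Baillon: Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, C. R. Acad. Sci. Sér. A–B **280** (1975), 1511–1514.

[5] H. H. Bauschke, T. T. Tung: Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491 (2026).

[6] R. E. Bruck: A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces, Israel J. Math. **32** (1979), 107–116.

[7] J. Diakonikolas: Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion, preprint (2025).

[8] B. Halpern: Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. **73** (1967), 957–961.

[9] M. Hojo, A. Kondo, W. Takahashi: Weak and strong convergence theorems for commutative normally 2-generalized hybrid mappings in Hilbert spaces, Linear Nonlinear Anal. **4**(1) (2018), 117–134.

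[10] P. Kocourek, W. Takahashi, J.-C. Yao: Fixed point theorems and weak convergence theorems for generalized hybrid mappings in Hilbert spaces, Taiwanese J. Math. **14**(6) (2010), 2497–2511.

[11] F. Kohsaka, W. Takahashi: Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces, Arch. Math. **91**(2) (2008), 166–177.

[12] A. Kondo: Mean convergence theorems using hybrid methods to find common fixed points of noncommutative nonlinear mappings in Hilbert spaces, J. Appl. Math. Comput. **68**(1) (2022), 217–248.

[13] A. Kondo: Strong convergence theorems by Martinez-Yanes–Xu projection method for mean-demiclosed mappings in Hilbert spaces, Rend. Mat. Appl. (7) **44** (2023), 27–51.

[14] A. Kondo, W. Takahashi: Attractive point and weak convergence theorems for normally N-generalized hybrid mappings in Hilbert spaces, Linear Nonlinear Anal. **3**(2) (2017), 297–310.

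[15] A. Kondo, W. Takahashi: Strong convergence theorems of Halpern's type for normally 2-generalized hybrid mappings in Hilbert spaces, J. Nonlinear Convex Anal. **19**(4) (2018), 617–631.

[16] F. Lieder: On the convergence rate of the Halpern-iteration, Optim. Lett. **15** (2021), 405–418.

[17] C. Martinez-Yanes, H.-K. Xu: Strong convergence of the CQ method for fixed point iteration processes, Nonlinear Anal. **64**(11) (2006), 2400–2411.

[18] T. Maruyama, W. Takahashi, M. Yao: Fixed point and mean ergodic theorems for new nonlinear mappings in Hilbert spaces, J. Nonlinear Convex Anal. **12**(1) (2011), 185–197.

[19] K. Nakajo, W. Takahashi: Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, J. Math. Anal. Appl. **279**(2) (2003), 372–378.

[20] J. Park, E. K. Ryu: Exact optimal accelerated complexity for fixed-point iterations, Proceedings of the 39th International Conference on Machine Learning, PMLR **162** (2022).

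[21] G. Pisier: Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, Exposé V.

[22] S. Sabach, S. Shtern: A first order method for solving convex bilevel optimization problems, SIAM J. Optim. **27**(2) (2017), 640–660.

[23] W. Takahashi: Fixed point theorems for new nonlinear mappings in a Hilbert space, J. Nonlinear Convex Anal. **11**(1) (2010), 79–88.

[24] W. Takahashi, Y. Takeuchi: Nonlinear ergodic theorem without convexity for generalized hybrid mappings in a Hilbert space, J. Nonlinear Convex Anal. **12**(2) (2011), 399–406.
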